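# Tight Bounds on Message Passing for Hypergraph PageRank and Laplacian Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised learning on hypergraphs rests on nonlinear Laplacian systems, such as those defining hypergraph PageRank. Ameranis, DePavia, Orecchia and Tani solve well-conditioned systems to multiplicative error $\epsilon$ in $O(1/\epsilon^2)$ simple iterations and ask whether this can be accelerated. We determine how far it can.

Fix any hyperedge potential in their class that vanishes only on constant vectors. We find, up to a constant factor, the worst-case number of message-passing rounds over weighted hypergraphs and signed seeds, whenever the error $\epsilon$, the regularization $\lambda$ and the Poincaré bound $\gamma$ are below a constant. The answer is the integral of the square root of a scale-dependent condition number. For the standard potential on 3-uniform hypergraphs, it is $\Theta(1/\sqrt{\lambda\epsilon})$ for PageRank and $\Theta(1/(\epsilon\sqrt\gamma))$ for unregularized systems. For unregularized systems we also prove that black-box algorithms need $\Omega(1/(\gamma\epsilon^2))$ Laplacian evaluations if hyperedges may be large, and that constant-accuracy clique-expansion preconditioning takes $\Theta(\sqrt r/\epsilon)$ iterations at rank $r\ge3$.

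## 1. Introduction

A common way to learn from few labels is to fit them with a function that varies little over a graph or hypergraph. Given $G=(V,H,w)$ with degree matrix $D$, a seed vector $s$ and $\lambda\ge0$, one solves

$$\mathrm{OPT}=\min_x f(x),\qquad f(x)=F(x)-\langle s,x\rangle,\qquad F(x)=\mathcal U(x)+\frac\lambda2\|x\|_D^2, \tag{1}$$

where the potential $\mathcal U$ measures variation. For $\lambda>0$, the minimizer is a rescaled personalized PageRank vector. A point is *$\epsilon$-approximate* if $f(x)-\mathrm{OPT}\le\epsilon|\mathrm{OPT}|$. On a graph with spectral gap $\gamma$, Chebyshev iteration finds such a point after $O(\log(1/\epsilon)/\sqrt{\lambda+\gamma})$ exchanges between neighbors.

**From Graphs to Hypergraphs** Ameranis et al. (2024) consider potentials $\mathcal U(x)=\sum_h w_hq_h(x_h)$, where each $q_h$ is convex, 2-positively homogeneous and invariant under constant shifts. The *standard potential* is $q(y)=\frac14\mathrm{osc}(y)^2$, with $\mathrm{osc}(y)=\max_iy_i-\min_iy_i$. The spectral gap is replaced by the Poincaré constant

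$$\lambda_G=\min_{0\ne x\perp D\mathbf 1}\frac{\mathcal U(x)}{\frac12\|x\|_D^2}.$$

For $\lambda\le1$, their algorithm takes $O(1/((\lambda+\lambda_G)\epsilon^2))$ iterations, each evaluating the hypergraph Laplacian $\partial\mathcal U$ once. For the standard potential at rank $r$, preconditioning by the clique expansion gives $O(r/\epsilon^2)$ iterations.

**The Problem: The Limits of Acceleration** They attribute the polynomial dependence on $\epsilon$ to non-smoothness. They ask for an $O(1/\epsilon)$ rate with no worse dependence on the hypergraph size, and for distributed algorithms. Since their framework lets the modeler choose the potential, we ask for the exact cost of each choice: *given $q$, how many rounds of communication does Problem 1 require?*

**Previous Work** Hein et al. (2013) apply the primal-dual hybrid gradient method (PDHG) to the standard potential. Li et al. (2020) obtain linear convergence for submodular potentials, at a rate that depends on the size of $G$. Yoshida (2026) solves the standard case to high accuracy in almost-linear time using global flow algorithms, which lie outside the models studied here.

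The closest lower bounds concern other objectives. Arjevani and Shamir (2015) and Scaman et al. (2018) prove polynomial round bounds for non-smooth distributed optimization, with adversarially chosen high-dimensional functions. Jung (2018) uses a weighted chain to limit message passing for total variation minimization. In the other direction, Rebeschini and Tatikonda (2015) prove exponential decay of influence on expanders for smooth, strongly convex flow problems. In our setting the potential is prescribed and homogeneous, the error is multiplicative, and the hypergraph must satisfy a Poincaré inequality. We know of no earlier superlogarithmic lower bound in $1/\epsilon$ for it.

**Our contributions** Our main result, Theorem 3.1, applies to every fixed potential $q$ that vanishes only on constants. We define its smoothness $\beta(\eta)$ and strong convexity $\alpha(\eta)$ at relative error $\eta$. For $\epsilon,\lambda,\gamma$ below a constant, the optimal number of rounds on hypergraphs with $\lambda_G\ge\gamma$ is, up to a factor depending only on $q$,

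$$T(\epsilon)=\int_\epsilon^1\sqrt{\kappa(\eta)}\,\frac{d\eta}{\eta},\qquad \kappa(\eta)=\frac{\beta(\eta)}{\lambda+\gamma\alpha(\eta)}. \tag{2}$$

For graphs, $\kappa$ is constant up to a bounded factor and (2) is Chebyshev's bound. For the standard potential on triples, $T(\epsilon)=\Theta(\sqrt K)$, where

$$K=\frac1{\epsilon(\lambda+\gamma\epsilon)}.$$

Theorem 3.3 shows that $O(\sqrt K)$ proximal iterations suffice for all potentials and ranks. Thus the $O(1/\epsilon)$ rate asked for by Ameranis et al. is attainable, and for $\lambda=0$ no message-passing algorithm improves on it, even on 3-uniform expanders. The same theorem shows that black-box algorithms need $\Theta(K)$ Laplacian evaluations when the rank is unbounded. Their original algorithm is therefore optimal in its own oracle model when $\lambda\le\gamma\epsilon$. Theorem 3.4 gives the corresponding bounds with clique-expansion preconditioning.

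Our algorithms use known tools: restarted PDHG (Applegate et al., 2023) and subgradient descent without Lipschitz continuity (Grimmer, 2019). Acceleration under multiplicative error goes back to Nesterov (2009). The new part is the lower bounds, together with the two moduli that make the upper and lower bounds meet.

**Paper organization** Section 2 defines the moduli, Section 3 states the results, and Section 4 describes the main construction. Background is in Section A of the Supplementary Material and complete proofs are in Section B.

## 2. General Hypergraph Potentials

Write $\|y\|$ for the Euclidean norm and $|y|=\min_u\|y-u\mathbf 1\|$ for vectors $y$. A *hyperedge potential* of arity $r\ge2$ is a convex, 2-positively homogeneous, shift-invariant function $q:\mathbb R^r\to\mathbb R_{\ge0}$, normalized so that $q(y)\le\frac12|y|^2$. It is *definite* if it vanishes only on constants. Equivalently, $q(y)\ge c_0|y|^2$ for some $c_0>0$.

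Hyperedges are ordered tuples of distinct vertices, and a *$q$-hypergraph* uses the same potential $q$ on all of them.

**Convex, 2-Positively Homogeneous Functions** We work with the Fenchel–Young gap

$$\Gamma(y,z)=q(y)+q^*(z)-\langle z,y\rangle\ge0,$$

which vanishes exactly when $z\in\partial q(y)$. Dual vectors $z$ always have $q^*(z)<\infty$, so $z\perp\mathbf 1$. The gap is convex in each argument, shift-invariant in $y$, and satisfies $\Gamma(ty,tz)=t^2\Gamma(y,z)$ for $t>0$.

**Definition 2.1.** For $\eta\in(0,1]$, let $\beta(\eta)$ be the least number and $\alpha(\eta)$ the greatest number such that, for all $y,y',z,z'$,

$$\begin{aligned}\|z-z'\|^2&\le\beta(\eta)\,\big(\eta\, q(y)+\Gamma(y,z)+\Gamma(y,z')\big),\\ \alpha(\eta)\,|y-y'|^2&\le\eta\, q^*(z)+\Gamma(y,z)+\Gamma(y',z).\end{aligned}$$

Without the terms in $\eta$, these inequalities express smoothness and strong convexity. They are multiplicative relatives of the inexact oracle of Devolder et al. (2014).

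**Lemma 2.2.** *Every hyperedge potential satisfies the following.*

1. *$\Gamma(y,z)\ge(\sqrt{q(y)}-\sqrt{q^*(z)})^2$. Hence $q(y)\le2q^*(z)+2\Gamma(y,z)$ and $q^*(z)\le2q(y)+2\Gamma(y,z)$.*
2. *$\beta(\eta)\le16/\eta$. If $q$ is definite, then $\beta(\eta)\ge4c_0$ and $c_0\eta/8\le\alpha(\eta)\le1/2$.*
3. *If $q$ is definite and $\eta'\le\eta$, then $\kappa(\eta)\le\kappa(\eta')\le(\eta/\eta')^2\kappa(\eta)$.*
4. *$\Gamma(y+v,z)\le2\Gamma(y,z)+\eta\, q(y+v)+\beta(\eta)\|v\|^2$.*

**Examples** Call $q$ *polyhedral* if $\sqrt q$ is a maximum of finitely many linear functions. Examples are the standard potential, squared Lovász extensions of submodular cut functions, and each fixed weighting of the Gaussian-kernel potential of Ameranis et al. The *$\ell_p$ potential* is $\frac1{2r}\min_u\|y-u\mathbf 1\|_p^2$.

**Lemma 2.3.** *Let $q$ be definite. With constants depending on $q$:*

1. *If $q$ is quadratic, then $\alpha(\eta)=\Theta(1)$ and $\beta(\eta)=\Theta(1)$.*
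2. *If $q$ is the $\ell_p$ potential with $1<p<\infty$ and $r\ge4$, then $\alpha(\eta)=\Theta(\eta^{\max(0,1-2/p)})$ and $\beta(\eta)=\Theta(\eta^{\min(0,1-2/p)})$.*
3. *If $q$ is polyhedral and $r\ge3$, then $\alpha(\eta)=\Theta(\eta)$ and $\beta(\eta)=\Theta(1/\eta)$.*
4. *$\beta$ is bounded if and only if $q$ has a Lipschitz gradient.*

## 3. Hypergraph Laplacian Systems

Throughout, $\lambda,\gamma\in[0,1]$ are not both zero and $0<\epsilon\le1/2$. An instance is a connected weighted hypergraph, of any size, with $\lambda_G\ge\gamma$, together with a seed $s\perp\mathbf 1$. The last condition costs only one global sum, because the constant component of the solution has a closed form (Ameranis et al., 2024, Section B.2).

A *message-passing algorithm* places a processor at each vertex and each hyperedge. Vertex $i$ is given $s_i$ and must output $x_i$. In one *round*, vertices send messages to their hyperedges and the hyperedges reply. Messages and computation are unlimited, as in the LOCAL model (Linial, 1992). Randomized algorithms must succeed with probability $2/3$.

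The model contains the unpreconditioned algorithm of Ameranis et al. It also contains PDHG, smoothing and momentum methods with prescribed parameters, and message-passing neural networks.

**Theorem 3.1.** *Let $q$ be definite. There are $c,C>0$, depending only on $r$ and $c_0$, such that the following hold on $q$-hypergraphs.*

1. *Algorithm 1 computes an $\epsilon$-approximate solution in at most $C\,T(\epsilon)$ rounds.*
2. *If $\epsilon,\lambda,\gamma\le c$, every message-passing algorithm needs at least $c\,T(\epsilon)$ rounds on some instance. This holds even if the processors share randomness and know the whole hypergraph.*

---

**Algorithm 1** Restarted PDHG

**Input:** $s$, $\epsilon$, and parameters $\beta_\eta,\mu_\eta$ for each scale $\eta$.

1. Set $x\leftarrow0$ and $z_h\leftarrow0$ for all $h$.
2. For $\eta=1,\frac12,\dots,2^{-\lceil\log_2(1/\epsilon)\rceil}$:
   - Set $\tau=(\beta_\eta\mu_\eta)^{-1/2}$ and $N=\lceil23\sqrt{\beta_\eta/\mu_\eta}\rceil$.
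   - Repeat $N$ times:
     - $x'\leftarrow\big(x+\tau D^{-1}(s-\sum_hw_hz_h)\big)/(1+\tau\lambda)$;
     - $z_h\leftarrow\mathrm{prox}_{q_h^*/\tau}\big(z_h+(2x'_h-x_h)/\tau\big)$ for all $h$;
     - $x\leftarrow x'$.
   - Replace $(x,z)$ by the average of these $N$ iterates.
3. Return $x$.

---

Theorem 3.1 uses $\beta_\eta=\beta(\eta)$ and $\mu_\eta=\lambda+\gamma\alpha(\eta)$. Lemma 2.3 then gives explicit rates.

**Corollary 3.2.** *For a fixed definite potential and $\epsilon,\lambda,\gamma\le c$, the optimal number of rounds has the following order.*

| Potential | PageRank ($\gamma=0$) | Unregularized ($\lambda=0$) |
|---|---|---|
| quadratic | $\log(1/\epsilon)/\sqrt\lambda$ | $\log(1/\epsilon)/\sqrt\gamma$ |
| $\ell_p$, $2<p<\infty$, $r\ge4$ | $\log(1/\epsilon)/\sqrt\lambda$ | $\epsilon^{1/p-1/2}/\sqrt\gamma$ |
| $\ell_p$, $1<p<2$, $r\ge4$ | $\epsilon^{1/2-1/p}/\sqrt\lambda$ | $\epsilon^{1/2-1/p}/\sqrt\gamma$ |
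| polyhedral, $r\ge3$ | $1/\sqrt{\lambda\epsilon}$ | $1/(\epsilon\sqrt\gamma)$ |

*The last row is $\Theta(\sqrt K)$ for general $\lambda,\gamma\le c$. For fixed $\lambda\in(0,c]$ and $\gamma=0$, PageRank can be computed in $O(\log(1/\epsilon))$ rounds if and only if $q$ has a Lipschitz gradient.*

Algorithm 1 takes proximal steps, whereas Ameranis et al. use only subgradients. The next result shows that this difference matters. A *black-box algorithm* knows $D$ and $s$ and may compute anything, but it accesses the hypergraph only through queries $x\mapsto(\mathcal U(x),z)$ with $z\in\partial\mathcal U(x)$.

**Theorem 3.3.** *Allow each hyperedge its own potential, of any arity and not necessarily definite. With absolute constants:*

1. *Algorithm 1 computes an $\epsilon$-approximate solution in $O(\sqrt K)$ rounds.*
2. *A black-box algorithm computes one with $O(K)$ queries.*
3. *If $\epsilon,\lambda,\gamma$ are sufficiently small, every randomized black-box algorithm needs $\Omega(K)$ queries, already for the standard potential at rank $O(K)$.*

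For the standard potential, the proximal step reduces to sorting the entries of a hyperedge (Hein et al., 2013). Each round then takes nearly linear time.

Finally, we consider preconditioning. Let $L$ be the Laplacian of the clique expansion, scaled so that $x^\top Lx=\sum_hw_h|x_h|^2$. A *$\delta$-solver* is a symmetric matrix $P$ such that

$$(1-\delta)\,b^\top L^\dagger b\le b^\top Pb\le b^\top L^\dagger b\qquad\text{for all }b\perp\mathbf 1.$$

A *preconditioned iteration* is one round followed by one application of $P$ to a vector $b\perp\mathbf 1$ held by the vertices. The algorithm must succeed with every $\delta$-solver.

**Theorem 3.4.** *Consider connected hypergraphs of rank at most $r$, where $r\ge3$, with the standard potential, $\lambda=0$ and no assumption on $\lambda_G$. Let $0<\delta\le1/2$ and let $\epsilon$ be below an absolute constant. Then $O(\sqrt r/\epsilon)$ preconditioned iterations suffice, and $\Omega\big(\sqrt r/(\epsilon\log(1/\delta))\big)$ are necessary.*

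## 4. Hard instances for convex 2-positively homogeneous potentials

The lower bound in Theorem 3.1 follows from a statement about the solutions themselves. Distances count hyperedges.

**Theorem 4.1.** *Let $q$ be definite and let $\epsilon,\lambda,\gamma\le c$. There are a $q$-hypergraph with $\lambda_G\ge\gamma$, seeds $s^+,s^-\perp\mathbf 1$ and vertices $i,j$ such that:*

1. *The seeds agree on all vertices at distance less than $c\,T(\epsilon)$ from $\{i,j\}$.*
2. *Every $\epsilon$-approximate solution for $s^+$ has $x_i>x_j$, and every one for $s^-$ has $x_i<x_j$.*

### 4.1. Sketch of Proof of Theorem 4.1

Think of $x$ as a voltage, and consider one triple with the standard potential. If its two highest vertices are tied, the current through the triple can be split between them in any proportion. Changing the split carries current from one to the other with no voltage drop. If a vertex instead lies strictly between the other two, it draws no current, although the triple still contributes to the Poincaré constant. Together, these effects produce a long rigid wire that floats inside an expander.

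For a general potential, $\beta$ measures the first effect and $\alpha$ the second. We use the seed to hold each hyperedge near a point where the effect occurs. A *reference pair* consists of $\bar x\in\mathbb R^V$ and a dual vector $\bar z_h$ for each hyperedge. For the seed $s=\lambda D\bar x+\sum_hw_h\bar z_h$, expanding the definitions gives $f=\Phi-B$, where

$$\begin{aligned}\Phi(x)&=\sum_hw_h\Big(\Gamma(x_h,\bar z_h)+\frac\lambda2\|x_h-\bar x_h\|^2\Big),\\ B&=\sum_hw_h\Big(q^*(\bar z_h)+\frac\lambda2\|\bar x_h\|^2\Big).\end{aligned} \tag{3}$$

Every term of $\Phi$ is non-negative, and Lemma 2.2(1) gives $F\le2\Phi+2B$.

**Lemma 4.2 (Cell).** *Let $q$ be definite, $\gamma>0$, $\eta\in(0,1]$ and $A>0$. There is a connected $q$-hypergraph with four hyperedges, two terminals $a,b$, a ground vertex $o$ lying in one hyperedge, and a reference pair with $\bar x_a=\bar x_b=\bar x_o=0$, such that for a constant $C_1=C_1(r,c_0)\ge1$:*

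1. *$B\le C_1$, and any two weights have ratio at most $8r/\gamma$.*
2. *Every $x$ has $\Phi(x)\ge\eta\big(\sqrt{\kappa(\eta)/(8r)}\;|x_a-x_b|/A-1\big)$.*
3. *For all $u,u'\in[-A,A]$, some $x$ with $(x_a,x_b,x_o)=(u,u',0)$ has $\Phi(x)\le C_1\eta\big(1+\kappa(\eta)(u-u')^2/A^2\big)$.*

We call $\eta$ the *scale* of the cell and $A$ its *amplitude*. A series of about $\sqrt{\kappa(\eta)}$ cells transmits a signal of energy

$$E(\eta)=\eta\sqrt{\kappa(\eta)}$$

while losing at most half its amplitude. Joining such segments across scales produces the integral (2).

**Lemma 4.3 (Wire).** *Let $\gamma>0$, let $\lambda+\gamma$ be small enough in terms of $r$ and $c_0$, and let $0<\eta_0\le1/2$. There is a series of $N=\Theta(T(\eta_0))$ cells with end terminals $t_0,t_*$ and a common ground $o$, together with one further hyperedge containing $t_0$ and $o$, that has the following property. For two seeds $s^\pm$ differing only at $t_*$, the objectives $f^\pm$ restricted to $x_o=0$ satisfy*

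$$\pm x_{t_0}\le0\quad\Longrightarrow\quad f^\pm(x)-\min f^\pm\ \ge\ c_1\frac{E(\eta_0)}{T(\eta_0)}\,|\min f^\pm|\ >\ 0,$$

*where $c_1=c_1(r,c_0)>0$.*

Two steps remain. We choose $\eta_0$ so that this relative error exceeds $\epsilon$. We then replace the common ground, which would be a shortcut for messages, by long paths of increasing weight.

## 5. Conclusion and Open Problems

For small parameters, two moduli of a single definite potential determine the cost of message passing over all hypergraphs built from it. Three questions remain.

**Degenerate Potentials** Theorem 3.3 covers potentials that are not definite, such as directed ones, but Theorem 3.1 does not. What replaces (2) for them?

**Black-Box Algorithms at Bounded Rank** Our $\Omega(K)$ bound uses large hyperedges. We do not determine the black-box complexity at fixed rank.

**Restricted Instances** The instances of Theorem 4.1 have dense signed seeds and a wide range of weights. Sparse seeds or nearest-neighbor hypergraphs may allow faster algorithms.

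# Supplementary Material

## A. Notation and mathematical preliminaries

**Hypergraph preliminaries** Vectors indexed by a hyperedge are extended by zero to $V$. We write $\|z\|_w^2=\sum_hw_h\|z_h\|^2$ and note that $\|x\|_D^2=\sum_hw_h\|x_h\|^2$. For $y\in\mathbb R^r$,

$$\tfrac12\mathrm{osc}(y)^2\le|y|^2\le\tfrac r4\mathrm{osc}(y)^2.$$

If $x^*$ minimizes $f$ over a linear subspace, optimizing along the ray through $x^*$ gives $f(x^*)=-F(x^*)$.

**The primal-dual method** We use Theorem 1 of Chambolle and Pock (2016) in the following form. Let $\mathcal S(x,z)=g(x)+\langle \mathcal Ax,z\rangle-k(z)$ on Euclidean spaces, with $g,k$ closed, proper and convex and $\|\mathcal A\|\le1$. Iterate

$$x^{n+1}=\mathrm{prox}_{\tau g}(x^n-\tau \mathcal A^*z^n),\qquad z^{n+1}=\mathrm{prox}_{k/\tau}\big(z^n+\mathcal A(2x^{n+1}-x^n)/\tau\big).$$

Then the average $(\tilde x,\tilde z)$ of iterates $1,\dots,N$ satisfies, for all $x,z$,

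$$\mathcal S(\tilde x,z)-\mathcal S(x,\tilde z)\le\frac1N\Big(\frac{\|x-x^0\|^2}\tau+\tau\|z-z^0\|^2\Big). \tag{4}$$

**Uniform convexity** A norm $\|\cdot\|_X$ has *power type $m$* if unit vectors satisfy $1-\|(a+b)/2\|_X=\Omega(\|a-b\|_X^m)$. For $1<p<\infty$, the $\ell_p$ norm has power type $\max(2,p)$ (Clarkson, 1936; Hanner, 1956). The property passes to subspaces and quotients.

## B. Deferred proofs

### B.1. Deferred proofs from Section 2

*Proof of Lemma 2.2.* (1) For $t>0$ we have $t\langle z,y\rangle\le t^2q(y)+q^*(z)$. Optimizing $t$ gives $\langle z,y\rangle\le2\sqrt{q(y)q^*(z)}$, which is the claim.

(2) The normalization gives $q^*(z)\ge\frac12\|z\|^2$. By (1),

$$\|z-z'\|^2\le4q^*(z)+4q^*(z')\le16q(y)+8\Gamma(y,z)+8\Gamma(y,z').$$

So $\beta\le16/\eta$. For definite $q$, similarly,

$$c_0|y-y'|^2\le2q(y)+2q(y')\le8q^*(z)+4\Gamma(y,z)+4\Gamma(y',z),$$

so $\alpha\ge c_0\eta/8$. Taking $y=z'=0$ and using $q^*(z)\le\|z\|^2/(4c_0)$ on $\mathbf 1^\perp$ gives $\beta\ge4c_0$. Taking $z=y'=0$ gives $\alpha\le1/2$.

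(3) Replacing $\eta$ by $\eta'$ multiplies each three-term sum in Definition 2.1 by a factor in $[\eta'/\eta,1]$. Hence $\beta$ and $1/\alpha$ are each multiplied by a factor in $[1,\eta/\eta']$.

(4) Let $z'\in\partial q(y+v)$. Then

$$\begin{aligned}\Gamma(y+v,z)-\Gamma(y,z)&\le\langle z'-z,v\rangle\le\frac{\|z'-z\|^2}{2\beta}+\frac\beta2\|v\|^2\\&\le\frac12\big(\eta q(y+v)+\Gamma(y+v,z)\big)+\frac\beta2\|v\|^2.\end{aligned}$$

Rearranging gives the claim. If $\beta=0$, then $z'=z$ and the first inequality suffices. □

*Proof of Lemma 2.3.* For (1) and (2), write $q=\frac12\|\cdot\|_X^2$ on $\mathbf 1^\perp$ and suppose $\|\cdot\|_X$ has power type $m\ge2$. Scale $(y,y',z)$ so that $\eta q^*(z)+\Gamma(y,z)+\Gamma(y',z)=\eta$. The dual norm $\rho$ of $z$ is then at most $\sqrt2$, and

$$\Gamma(y,z)=\tfrac12(\|y\|_X-\rho)^2+\big(\rho\|y\|_X-\langle z,y\rangle\big).$$

Both summands lie in $[0,\eta]$, and likewise for $y'$. If $\rho\le4\sqrt\eta$, then $\|y-y'\|_X=O(\sqrt\eta)$. Otherwise, the unit vectors along $y$ and $y'$ have inner product at least $1-2\eta/\rho^2$ with $z/\rho$. They are therefore within $O((\eta/\rho^2)^{1/m})$ of each other, and

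$$\|y-y'\|_X=O\big(\sqrt\eta+\rho(\eta/\rho^2)^{1/m}\big)=O(\eta^{1/m}).$$

Thus $\alpha=\Omega(\eta^{1-2/m})$. Exchanging $q$ and $q^*$ gives $\beta=O(\eta^{2/m'-1})$ when the dual norm has power type $m'$. Quadratics have $m=m'=2$. For $\ell_p$ we have $m=\max(2,p)$ and $m'=\max(2,p')$, where $1/p+1/p'=1$.

When the power type is 2, Lemma 2.2(2) gives the matching bound. For $p>2$, let $a=e_1-e_2$ and $b=e_3-e_4$. By symmetry, the best shift of $a+tb$ is zero, and $z=\nabla q(a)$ is parallel to $a$. Hence

$$\Gamma(a+tb,z)=q(a+tb)-q(a)=O(|t|^p).$$

Taking $y=a$ and $y'=a+\eta^{1/p}b$ gives $\alpha=O(\eta^{1-2/p})$. For $p<2$, apply the same argument to $q^*$, which is a multiple of $\|\cdot\|_{p'}^2$ on $\mathbf 1^\perp$.

For (3), the sets $\{q\le\frac12\}\cap\mathbf 1^\perp$ and $\{q^*\le\frac12\}$ are polar polytopes of dimension at least 2. A facet of the second contains distinct subgradients $z,z'$ at one point $y$, so $\beta=\Omega(1/\eta)$. A facet of the first contains distinct points $y,y'$ with a common subgradient, so $\alpha=O(\eta)$. Lemma 2.2(2) gives the reverse bounds.

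For (4), suppose $\beta\le\beta_0$ and let $\eta\to0$. If $z'\in\partial q(y)$ and $z\in\partial q(y')$, then

$$\|z-z'\|^2\le\beta_0\Gamma(y,z)\le\beta_0\langle z'-z,y-y'\rangle.$$

So the gradient exists and is Lipschitz. Conversely, an $L_0$-Lipschitz gradient gives $\Gamma(y,z)\ge\|z-\nabla q(y)\|^2/(2L_0)$, and hence $\beta\le4L_0$. □

### B.2. Deferred proofs from Section 3

For the upper bounds, assume by homogeneity that $|\mathrm{OPT}|=1$, and put $\mathrm{err}(x)=f(x)-\mathrm{OPT}$. Fix a minimizer $x^*\perp D\mathbf 1$ and vectors $z_h^*\in\partial q_h(x_h^*)$ with $s=\lambda Dx^*+\sum_hw_hz_h^*$. Equation 3 for the reference pair $(x^*,z^*)$ gives $B=1$ and

$$\mathrm{err}(x)=\sum_hw_h\Gamma(x_h,z_h^*)+\frac\lambda2\|x-x^*\|_D^2,\qquad F(x)\le2+2\,\mathrm{err}(x). \tag{5}$$

**Lemma B.1.** *Let $x\perp D\mathbf 1$ and $\mathrm{err}(x)\le2\eta\le2$. Then $(\lambda+\gamma\eta)\|x-x^*\|_D^2\le32\eta$. On a $q$-hypergraph, also $(\lambda+\gamma\alpha(\eta))\|x-x^*\|_D^2\le7\eta$.*

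*Proof.* Equation 5 gives $\lambda\|x-x^*\|_D^2\le4\eta$. It also gives $\gamma\|x-x^*\|_D^2\le4\mathcal U(x)+4\mathcal U(x^*)\le28$, which proves the first claim. For the second, use $\sum_hw_hq^*(z_h^*)\le B=1$ to get

$$\gamma\alpha\|x-x^*\|_D^2\le2\alpha\,\mathcal U(x-x^*)\le\alpha\sum_hw_h|x_h-x_h^*|^2\le\eta+2\eta.\qquad\square$$

*Proof of Theorem 3.1.* Algorithm 1 is the iteration of Section A for

$$\mathcal S(x,z)=\frac\lambda2\|x\|_D^2-\langle s,x\rangle+\sum_hw_h\big(\langle z_h,x_h\rangle-q_h^*(z_h)\big),$$

in the norms $\|\cdot\|_D$ and $\|\cdot\|_w$. The map $x\mapsto(x_h)_h$ is an isometry, and all iterates satisfy $x\perp D\mathbf 1$. Define

$$\Delta(x,z)=f(x)-\mathcal S(x^*,z)=\mathrm{err}(x)+\sum_hw_h\Gamma(x_h^*,z_h).$$

Initially $\Delta=1+\mathcal U(x^*)\le2$. We show that phase $\eta$, started at $(x^0,z^0)$ with $\Delta\le2\eta$, ends at $(\tilde x,\tilde z)$ with value $\tilde\Delta\le\eta$.

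Choose $\hat z_h\in\partial q_h(\tilde x_h)$. Definition 2.1 and (5) give

$$\|z^0-z^*\|_w^2\le3\beta_\eta\eta,\qquad\|\hat z-z^*\|_w^2\le\beta_\eta\big(\eta\,\mathcal U(\tilde x)+\tilde\Delta\big)\le\beta_\eta(2\eta+3\tilde\Delta).$$

Lemma B.1 gives $\mu_\eta\|x^0-x^*\|_D^2\le7\eta$. Applying (4) at $(x^*,\hat z)$ yields

$$\tilde\Delta\le\frac{\sqrt{\beta_\eta/\mu_\eta}}N\big(7\eta+10\eta+6\tilde\Delta\big)\le\frac{17\eta+6\tilde\Delta}{23}.$$

Hence $\tilde\Delta\le\eta$. By Lemma 2.2, $\kappa\ge2c_0$, and $\kappa$ varies by a factor of at most 4 on each dyadic interval. The phase lengths therefore sum to $O(T(\epsilon))$.

For the lower bound, take the two instances of Theorem 4.1. After fewer than $c\,T(\epsilon)$ rounds, the output difference $x_i-x_j$ has the same distribution on both. It cannot be positive with probability $2/3$ and also negative with probability $2/3$. □

*Proof of Corollary 3.2.* Substitute Lemma 2.3(1–3) into (2). For the last claim, $\beta$ is monotone, so $\int_\epsilon^1\sqrt{\beta(\eta)}\,d\eta/\eta=O(\log(1/\epsilon))$ exactly when $\beta$ is bounded. Now apply Lemma 2.3(4). □

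*Proof of Theorem 3.3.* (1) Use $\beta_\eta=16/\eta$ and $\mu_\eta=(\lambda+\gamma\eta)/5$. By Lemmas 2.2(2) and B.1, the preceding analysis of a phase is unchanged. The phase lengths sum to $O(\sqrt K)$.

(2) Since $F\le\|\cdot\|_D^2$, each $z\in\partial F(x)$ has $\|z\|_{D^{-1}}^2\le4F^*(z)=4F(x)$. As $s\in\partial F(x^*)$, Equation 5 shows that each $g\in\partial f(x)$ has $\|g\|_{D^{-1}}^2\le24+16\,\mathrm{err}(x)$.

Start at $x^0\perp D\mathbf 1$ with error at most $2\eta$, and take $N$ steps $x\leftarrow x-\tau D^{-1}g$. Telescoping $\|x-x^*\|_D^2$ shows that the mean error $\bar e$ of the queried points satisfies

$$\bar e\le\frac{\|x^0-x^*\|_D^2}{2\tau N}+\tau(12+8\bar e).$$

With $\tau=\eta/40$ and $N=\lceil1280/(\eta(\lambda+\gamma\eta))\rceil$, Lemma B.1 gives $\bar e\le\eta$. Beginning at $0$ and restarting from the average for $\eta=1,\frac12,\dots$ uses $O(K)$ queries.

(3) We embed the maximum function of Nemirovski and Yudin (1983) in a hypergraph, and reveal hidden bits in the manner of Braun et al. (2017).

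**The instance.** Set

$$g=14(\lambda+\gamma)\le1,\qquad v=10\epsilon\le1,\qquad n=\lfloor K/1400\rfloor.$$

Then $gnv^2\le1$ and $\lambda nv\le1/2$. The vertex set is $[n]\cup\{a^+,a^-,b^+,b^-\}$. For $S\subseteq[n]$, take unit-weight hyperedges $h^+=S\cup\{a^+\}$ and $h^-=([n]\setminus S)\cup\{a^-\}$. For each $i\in[n]$, add the triple $\{b^+,i,b^-\}$ with weight $g$. Write $R_+,R_-,R_i$ for the oscillations of $x$ on these hyperedges. The degrees do not depend on $S$.

Suppose $S\ne\emptyset,[n]$. If $x_{b^+}=0$, then $|x_i|,|x_{b^-}|\le R_i$ for each $i$, and $|x_{a^\pm}|\le R_\pm+\max_iR_i$. Therefore

$$\|x\|_D^2\le7\sum_iR_i^2+2R_+^2+2R_-^2\le28\,\mathcal U(x)/g,$$

so $\lambda_G\ge g/14\ge\gamma$.

Let $\bar x$ equal $\pm2$ at $a^\pm$, $\pm v$ at $b^\pm$, and zero elsewhere. Put

$$s=\lambda D\bar x+e_{a^+}-e_{a^-}+gnv(e_{b^+}-e_{b^-}),\qquad B'=\tfrac\lambda2\|\bar x\|_D^2+2+gnv^2\le8.$$

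Then $s\perp\mathbf 1$, and

$$\begin{aligned}f(x)+B'={}&\frac\lambda2\|x-\bar x\|_D^2+\Big[\frac{R_+^2+R_-^2}4-(x_{a^+}-x_{a^-})+2\Big]\\&+g\sum_i\Big[\frac{R_i^2}4-v(x_{b^+}-x_{b^-})+v^2\Big].\end{aligned}$$

**Approximate solutions reveal $S$.** Each bracket in the sum is at least $(R_i/2-v)^2$. If $x_i\le x_j$ for some $i\in S$ and $j\in[n]\setminus S$, then $x_{a^+}-x_{a^-}\le R_++R_-$. The first bracket is then non-negative too, so $f(x)\ge-B'$.

On the other hand, add $v$ to $\bar x$ on $h^+$ and subtract $v$ on $h^-$. The resulting point has $f+B'\le2\lambda nv^2-2v\le-v$. Since $v/(B'+v)>\epsilon$, every $\epsilon$-approximate solution places $S$ strictly above $[n]\setminus S$.

**Queries reveal little.** Choose $S$ uniformly. Given a query, sort $[n]$ by value, breaking ties by index. Reveal memberships from the top until both $S$ and its complement have appeared, and do the same from the bottom. This determines $\mathcal U(x)$ and a subgradient. A scan has stopped by the time two newly revealed bits differ, so each query reveals at most 6 new bits in expectation.

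After $n/120$ queries, with probability at least $9/10$, at least $n/2$ bits remain unrevealed. They are uniform given the transcript. An output is consistent with at most $n+1$ sets $S$, counting the two trivial sets as successes. The success probability is thus at most $1/10+(n+1)2^{-n/2}$, which is below $2/3$ when the parameters are small. □

*Proof of Theorem 3.4.* For the upper bound, work modulo constants, with the primal norm dual to $b\mapsto\sqrt{b^\top Pb}$ on $\mathbf 1^\perp$. Its square lies between $x^\top Lx$ and $2x^\top Lx$. Hence the map from $x$ to its centered restrictions $x_h$ has norm at most 1. The primal step becomes $x\leftarrow x+\tau P(s-\sum_hw_hz_h)$.

Since $|y|^2\le rq(y)$, the squared norm of $x^*$ is at most $2r$. With the notation above, $\|\hat z\|_w^2\le2\mathcal U(\tilde x)\le4+4\tilde\Delta$. Run a single phase from $(0,0)$ with $\tau=\sqrt r$. Equation 4 gives $\tilde\Delta\le\sqrt r(6+4\tilde\Delta)/N$, so $N=\lceil10\sqrt r/\epsilon\rceil$ suffices.

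The lower bound uses the construction in Section B.3. Let $k=\lfloor r/3\rfloor$, and let $G$ be the 3-uniform instance of Theorem 4.1 with $\lambda=0$ and $\gamma=c/k$. It requires $\Omega(\sqrt r/\epsilon)$ rounds.

Build $G'$ on $V\times[k]$. Copy the seed and each *link* hyperedge into all $k$ layers. Replace every other hyperedge $h$ by $h\times[k]$, with weight $kw_h$. Writing $x^{(l)}$ for layer $l$, the new objective is at least $\sum_lf(x^{(l)})$, with equality when the layers agree. Averaging the layers therefore turns an $\epsilon$-approximate solution for $G'$ into one for $G$. A round on $G'$ can be simulated by a round on $G$, so $G'$ also requires $\Omega(\sqrt r/\epsilon)$ rounds.

We claim that the clique expansion $L$ of $G'$ has constant spectral gap relative to the degree matrix $D$ of $G'$. Let $\tilde G$ be $G$ with its non-link weights multiplied by $k$. It has the same degrees as each layer of $G'$, and $x^\top Lx\ge2\sum_l\mathcal U_{\tilde G}(x^{(l)})$. Weights within a cell of $\tilde G$ have bounded ratio. So (7) gives, for the root $o$,

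$$\sum_l\|x^{(l)}-x_o^{(l)}\mathbf 1\|_{\tilde D}^2=O(x^\top Lx).$$

Let $m$ be the mean of the values $x_o^{(l)}$. Each hyperedge at the root contains all its copies, so $\deg_{\tilde G}(o)\sum_l(x_o^{(l)}-m)^2\le x^\top Lx$. The root carries a constant fraction of the volume of $\tilde G$, because weights double along the paths leading to it. Together these give $\|x-m\mathbf 1\|_D^2=O(x^\top Lx)$, as claimed.

Also $L\preceq D$. Hence $P=\sum_{t<t_1}(I-D^{-1}L)^tD^{-1}$ is a $\delta$-solver for some $t_1=O(\log(1/\delta))$. This solver can be applied in $O(\log(1/\delta))$ rounds, which proves the lower bound. □

### B.3. Deferred proofs from Section 4

Unless stated otherwise, implicit constants depend only on $r$ and $c_0$.

*Proof of Lemma 4.2.* Dividing the weights by $A^2$ and multiplying the reference pair by $A$ replaces $\Phi(x)$ by $\Phi(x/A)$ and preserves $B$. We may therefore assume $A=1$. Evaluate $\alpha,\beta,\kappa$ at $\eta$, and put

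$$w=\frac{\eta}{\lambda+\gamma\alpha},\qquad w'=\frac{\gamma w}{8r}.$$

Then $\beta w=\eta\kappa$, $\lambda w\le\eta$ and $w'\le\eta/(8r\alpha)$.

**The links.** By the definition of $\beta$ and by scaling, there are $y,z^+,z^-$ with

$$\eta q(y)+\Gamma(y,z^+)+\Gamma(y,z^-)=\eta,\qquad\|z^+-z^-\|^2\ge\eta\beta/2.$$

Put $z=(z^++z^-)/2$ and $d=(z^+-z^-)/2$. Some position $i$ has $d_i^2\ge\eta\beta/(8r)$. Shift $y$ so that $y_i=0$.

Create two *links* $h_a,h_b$ of weight $w$. They hold $a$ and $b$, respectively, in position $i$, and share new vertices in all other positions. Give both the reference pair $(y,z)/\sqrt w$.

**The anchor.** By the definition of $\alpha$, there are $y^+,y^-,\zeta$ with

$$\eta q^*(\zeta)+\Gamma(y^+,\zeta)+\Gamma(y^-,\zeta)=\eta,\qquad|y^+-y^-|^2\ge\eta/(2\alpha).$$

Shift $v=(y^+-y^-)/2$ so that its smallest entry is $v_k=0$, and let $v_m$ be its largest entry. Then $v_m^2\ge|v|^2/r\ge w'$. Shift $y^0=(y^++y^-)/2$ so that $y^0_m=0$. Convexity and shift invariance give $\Gamma(y^0+tv,\zeta)\le\eta$ for $|t|\le1$.

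Create an *anchor* hyperedge of weight $w'$, with $b$ in position $m$ and new vertices elsewhere. Give it the reference pair $(y^0,\zeta)/\sqrt{w'}$.

The fourth hyperedge $h$ also has weight $w'$. It contains the anchor's vertex in position $k$, the ground $o$, and $r-2$ new vertices. Set $\bar x=0$ at $o$ and at these new vertices, and choose $\bar z_h\in\partial q(\bar x_h)$.

**Property 1.** The weight ratio is $8r/\gamma$. By Lemma 2.2(1), the quantities $q(y),q^*(z),q(y^0),q^*(\zeta)$ are at most 4. Both $y$ and $y^0$ have a zero entry, so definiteness gives $\|y\|,\|y^0\|=O(1)$. For the fourth hyperedge, $\sqrt{w'}\|\bar x_h\|=|y^0_k|$ and $q^*(\bar z_h)=q(\bar x_h)$. Hence $B=O(1)$.

**Property 2.** Let $\xi=\sqrt w\,x_{h_a}$ and $\xi'=\sqrt w\,x_{h_b}$. Then

$$\Phi(x)\ge\Gamma(\xi,z)+\Gamma(\xi',z)=\Gamma(\xi,z^+)+\Gamma(\xi',z^-)+\langle d,\xi-\xi'\rangle-J_0,$$

where

$$J_0=q^*(z^+)+q^*(z^-)-2q^*(z)=\Gamma(y,z^+)+\Gamma(y,z^-)-2\Gamma(y,z)\le\eta.$$

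The vectors $\xi,\xi'$ differ only in position $i$. Exchanging $z^+$ and $z^-$ if necessary, we obtain $\Phi(x)\ge|d_i|\sqrt w\,|x_a-x_b|-\eta$. Finally, $|d_i|\sqrt w\ge\eta\sqrt{\kappa/(8r)}$.

**Property 3.** Starting from $\bar x$, move $a$ by $u$, move all of $h_b$ by $u'$, and move the anchor by $u'v/v_m$. These instructions agree at $b$ and leave the fourth hyperedge fixed. No vertex moves by more than 1, so the terms of $\Phi$ involving $\lambda$ sum to $O(\eta)$.

The $\Gamma$-term of $h_b$ is $\Gamma(y,z)\le\eta$. That of the anchor is at most $\eta$, because $\sqrt{w'}|u'|\le v_m$. That of the fourth hyperedge is zero. For $h_a$, put $t=\sqrt w(u-u')$. Convexity and homogeneity give $q(y+te_i)\le2+t^2$, so Lemma 2.2(2,4) yields

$$\Gamma(y+te_i,z)\le4\eta+(\eta+\beta)t^2=O\big(\eta+\eta\kappa(u-u')^2\big).\qquad\square$$

*Proof of Lemma 4.3.* Set

$$\theta=\frac1{4\sqrt{8r}\,(2C_1+3)},\qquad M=1+2C_1+C_1/\theta^2.$$

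Since $\kappa\ge4c_0/(\lambda+\gamma)$, we may assume $\theta\sqrt\kappa\ge1$ at every scale.

**Choosing the scales.** By Lemma 2.2(3), $E$ is continuous and non-decreasing, while $E(\eta)/\eta$ is non-increasing. Starting at $\eta_0$, choose $\eta_{j+1}\le1/2$ with $E(\eta_{j+1})=ME(\eta_j)$ for as long as this is possible. Then $\eta_{j+1}\ge M\eta_j$, so there is a last index $J$. Put

$$E_j=M^jE(\eta_0),\qquad\ell_j=\sqrt{\kappa(\eta_j)},\qquad n_j=\lceil\theta\ell_j\rceil\le2\theta\ell_j.$$

Recall that $T(\eta_0)=\int_{\eta_0}^1E(\eta)\eta^{-2}d\eta$. The intervals $(\eta_j,2\eta_j)$ are disjoint, and the $j$th contributes at least $\ell_j/2$. Also $E\le ME_j$ on $[\eta_j,\eta_{j+1}]$, and $E\le2E(1/2)\le2ME_J$ on $[\eta_J,1]$. Hence

$$\tfrac12\sum_j\ell_j\le T(\eta_0)\le2M\sum_j\ell_j,$$

and $N=\sum_jn_j=\Theta(T(\eta_0))$.

**The wire.** For $0\le j\le J$, *segment $j$* joins $t_j$ to $t_{j+1}$ by $n_j$ cells in series, each of scale $\eta_j$ and amplitude $2^{j+1}$. Let $t_*=t_{J+1}$. The *detector* is a hyperedge of weight $w_0=\theta E_0$ containing $t_0$, $o$ and $r-2$ new vertices, with reference pair zero. All reference pairs are compatible, since $\bar x$ vanishes at the shared vertices. From now on $x_o=0$.

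Let $W_j(u)$ be the minimum, subject to $x_{t_j}=u$, of the part of $\Phi$ belonging to the detector and segments $0,\dots,j-1$. This part is convex, continuous and coercive. Thus the minimum is attained, and $W_j$ is finite and convex.

**Upper bound on the energy.** We claim that

$$W_j(u)\le\theta E_j\qquad\text{for }|u|\le2^j,\ 0\le j\le J+1. \tag{6}$$

For $j=0$, setting the other detector vertices to zero gives $W_0(u)\le w_0u^2$. For the inductive step, let $|u|\le2^{j+1}$. Give the terminals of segment $j$ equally spaced values, from $0$ at $t_j$ to $u$ at $t_{j+1}$. Lemma 4.2(3) gives

$$W_{j+1}(u)\le W_j(0)+C_1\eta_j\big(n_j+\ell_j^2/n_j\big)\le\big(\theta+2C_1\theta+C_1/\theta\big)E_j=\theta E_{j+1}.$$

**Transmission through one segment.** Let $u=\pm2^j$. Giving all terminals of segment $j$ the value $u$ shows that $W_{j+1}(u)\le(2C_1+1)\theta E_j$. For any minimizer $x$ in the definition of $W_{j+1}(u)$, summing Lemma 4.2(2) over the segment gives

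$$W_{j+1}(u)\ge\frac{E_j\,|x_{t_j}-u|}{\sqrt{8r}\,2^{j+1}}-2\theta E_j.$$

By the choice of $\theta$, it follows that $|x_{t_j}-u|\le2^{j-1}$.

For general $u$, let $I(u)$ be the set of values of $x_{t_j}$ among these minimizers. It is a non-empty compact interval. Fix $v$ with $|v|\le2^{j-1}$, and consider

$$\{u\in[-2^j,2^j]:\max I(u)\ge v\},\qquad\{u\in[-2^j,2^j]:\min I(u)\le v\}.$$

These sets cover the interval, and they are closed by continuity and coercivity. The first contains $2^j$ and the second contains $-2^j$. They therefore intersect, and $v\in I(u)$ at a common point.

**Transmission through the wire.** Start with $u_0=\pm1/2$ and apply the last paragraph with $v=u_j$ to obtain $u_{j+1}$. At each step, replace the part of the new minimizer on the detector's side of $t_j$ by the previous minimizer. This preserves optimality, because the two parts share only $t_j$ and $o$. We obtain $|u^\pm|\le2^J$ and minimizers $x^\pm$ for $W_{J+1}(u^\pm)$ with $x^\pm_{t_0}=\pm1/2$.

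Choose $\sigma^\pm\in\partial W_{J+1}(u^\pm)$, and define

$$s^\pm=\lambda D\bar x+\sum_hw_h\bar z_h+\sigma^\pm e_{t_*}.$$

Then $f^\pm(x)=\Phi(x)-B-\sigma^\pm x_{t_*}$ is minimized at $x^\pm$. By (6) and $\theta E_{J+1}\le Mn_J$,

$$0<|\min f^\pm|=F(x^\pm)\le2\Phi(x^\pm)+2B\le2(M+C_1)N.$$

**The cost of the wrong sign.** The function $u\mapsto\min\{f^\pm(x):x_{t_0}=u\}$ is $W_0(u)$ plus a convex function, and it is minimized at $\pm1/2$. The function $W_0$ is 2-positively homogeneous, with $W_0(\pm1)\ge c_0w_0/2$. Hence $W_0(u)-c_0w_0u^2/2$ is convex, and

$$f^\pm(x)-\min f^\pm\ge\tfrac12c_0w_0\big(x_{t_0}\mp\tfrac12\big)^2.$$

If $\pm x_{t_0}\le0$, this is at least $c_0\theta E(\eta_0)/8$. Since $|\min f^\pm|=O(T(\eta_0))$, the lemma follows. □

*Proof of Theorem 4.1.* We first assume $\gamma>0$ and construct an instance with $\lambda_G\ge\gamma/C_2$, for a constant $C_2\ge1$.

**The finest scale.** We have $T(1/2)\le\sqrt{\kappa(1/2)}=2E(1/2)$. Thus, for $\epsilon\le c_1/4$, there is a least $\eta_0\in[\epsilon,1/2]$ with $c_1E(\eta_0)/T(\eta_0)\ge2\epsilon$. On $[\epsilon,\eta_0)$,

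$$-\frac{d}{d\eta}\log T(\eta)=\frac{E(\eta)}{\eta^2T(\eta)}\le\frac{2\epsilon}{c_1\eta^2}.$$

Integrating gives $T(\eta_0)\ge e^{-2/c_1}T(\epsilon)$. The wire of Lemma 4.3 therefore has $N=\Omega(T(\epsilon))$ cells, and the wrong sign at $t_0$ costs relative error at least $2\epsilon$.

**Removing the shortcut.** Give each cell and the detector its own copy of the ground. Join each copy to a common root, now called $o$, by a path of $N$ hyperedges $h_1,\dots,h_N$. Consecutive hyperedges share one vertex, and each has $r-2$ further vertices of its own. Give $h_k$ weight $2^k\Lambda$, where $h_N$ contains the root and $\Lambda\ge1$ exceeds all weights of the wire.

Keep $s^\pm$ on the non-ground vertices of the wire. Set it to zero on the paths, except at the root, where we choose it so that $s^\pm\perp\mathbf 1$.

Let $i=t_0$, and let $j$ be the detector's copy of the ground. The seeds differ only at $t_*$ and $o$. Both are at distance at least $N$ from $\{i,j\}$, which proves the first claim.

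**The sign of approximate solutions.** Fix a sign. Let $f_0$ be the objective of the grounded wire and $\mathrm{OPT}_0<0$ its minimum. Extension by zero shows that $\mathrm{OPT}\le\mathrm{OPT}_0$. Any $\epsilon$-approximate solution $x$ therefore has

$$f(x)\le(1-\epsilon)\mathrm{OPT}_0<0.$$

In the rest of this step, constants may depend on everything except $\Lambda$ and $x$. Connectivity, definiteness and $s\perp\mathbf 1$ give $\langle s,x\rangle=O(\sqrt{F(x)})$. Since $F(x)<\langle s,x\rangle$, we get $F(x)=O(1)$. Consequently $x$ has bounded oscillation, and it varies by $O(\Lambda^{-1/2})$ over the union of the paths. If $\lambda>0$, then also $x_j=O(\Lambda^{-1/2})$.

Let $x'$ equal $x-x_j\mathbf 1$ on the non-ground vertices of the wire, and zero at the ground. The bounds above give $f_0(x')\le f(x)+O(\Lambda^{-1/2})$. For large $\Lambda$, the relative error of $x'$ is therefore less than $2\epsilon$. Lemma 4.3 now forces $\pm(x_i-x_j)>0$, which is the second claim.

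**The Poincaré constant.** Let $x_o=0$. On each path,

$$2^{k/2}\|x_{h_k}\|_\infty\le\sum_{m\ge k}2^{-(m-k)/2}\,2^{m/2}\mathrm{osc}(x_{h_m}).$$

Young's convolution inequality gives

$$\sum_k2^k\|x_{h_k}\|_\infty^2\le12\sum_k2^k\mathrm{osc}(x_{h_k})^2.$$

Since $\mathrm{osc}(y)^2\le2q(y)/c_0$, the paths contribute $O(\mathcal U(x))$ to $\|x\|_D^2=\sum_hw_h\|x_h\|^2$.

Let $\omega$ bound the ratio of weights within a cell. In a cell or detector $X$ with ground copy $o'$, each vertex $v$ has $|x_v|\le|x_{o'}|+\sum_{h\in X}\mathrm{osc}(x_h)$. Thus $X$ contributes

$$O\Big(\Lambda x_{o'}^2+\omega\sum_{h\in X}w_hq(x_h)\Big).$$

The first term is bounded by a constant times the contribution of the path attached to $X$. Summing and using shift invariance, every $x$ satisfies

$$\|x-x_o\mathbf 1\|_D^2=O\big(\omega\,\mathcal U(x)\big). \tag{7}$$

For $x\perp D\mathbf 1$, the left side is at least $\|x\|_D^2$. Since $\omega\le8r/\gamma$, we obtain $\lambda_G\ge\gamma/C_2$.

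Finally, for the parameters in the theorem, run the construction with $\gamma'=C_2(\gamma+\lambda)>0$ in place of $\gamma$. This is allowed when $c$ is small enough, and it gives $\lambda_G\ge\gamma$. Since $\alpha\le1$, we have $\lambda+\gamma'\alpha\le(1+C_2)(\lambda+\gamma\alpha)$. The substitution therefore decreases $T(\epsilon)$ by at most a constant factor. □
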